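\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\bint}[1]{\boldsymbol{#1}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Transforming Interval Linear Programs without Duality:\\ Optimal Solutions and Optimal Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interval linear program is a family of linear programs whose coefficients vary independently in given intervals. Rewriting it in another form may duplicate a coefficient and so enlarge the family. Garajov\'a, Hlad\'ik and Rada proved that, if the coefficient matrix is fixed, the standard transformations nevertheless preserve the set of optimal solutions. Their proof uses strong duality, complementary slackness and a case analysis on the signs of the variables.

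We give a short proof that uses none of these. It treats one variable at a time and relies only on the connectedness of a line segment. The same argument shows that the finite optimal values are preserved. Its single lemma also gives a direct proof of their theorem on the worst optimal value, where the matrix need not be fixed.
\end{abstract}

\emph{Keywords.} Interval linear programming; Dependency problem; Optimal set; Elementary proof

\section{Introduction}\label{sec:intro}

The data of an optimization model are often known only up to lower and upper bounds. Interval linear programming studies all the linear programs compatible with such bounds. Its basic questions concern solvability \cite{Hladik:2013}, the solutions that can be optimal \cite{Rada:2017} and the range of optimal values \cite{Hladik:2009}; see \cite{Hladik:2012} for a survey. In transportation and network flow models \cite{Garajova:2026, Rada:2026}, the matrix describes the network and is known exactly.

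A recurring obstacle is the \emph{dependency problem}: two copies of an interval coefficient need not take the same value. Splitting an equation into two inequalities creates such copies, and so does writing a free variable as a difference of two non-negative ones. The consequences for solvability were studied in \cite{Li:2015, Hladik:2017}, and further pitfalls are described in \cite{Hladik:2021}. The main theorem of Garajov\'a, Hlad\'ik and Rada \cite[Theorems~2 and~3]{GHR}, which first appeared in \cite{GHR:SOR}, says that \emph{both transformations preserve the optimal set when the coefficient matrix is fixed}.

The part of this theorem concerning equations is immediate, and the difficulty lies in the free variables. The only proof of that part known to us is the one in \cite{GHR}. It obtains a dual solution from the strong duality theorem and builds a new objective from it. It then verifies optimality by complementary slackness, going through the sign patterns of each pair of variables. A separate duality argument handles the optimal values.

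We replace this by a short lemma on strict inequalities and one chain of estimates, which give the optimal solution and its value together. No result of linear programming theory is needed. The theorems are those of \cite{GHR}, and our contribution is the treatment of free variables. The idea behind the lemma is classical. It is a variant of the planar step in the geometric Hahn--Banach theorem \cite[Section~II.3]{Schaefer}, and connectedness plays a similar role in the minimax proofs of Jo\'o \cite{Joo} and Komiya \cite{Komiya}. Fixing a linear function one coefficient at a time is also borrowed from the proof of the Hahn--Banach theorem.

Sections~\ref{sec:ilp} and~\ref{sec:transf} set up the notation and the transformations. Section~\ref{sec:optsol} contains the whole proof of the main theorem. Section~\ref{sec:optval} derives the results of \cite{GHR} on optimal values, and Section~\ref{sec:concl} concludes.

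\section{Interval Linear Programming}\label{sec:ilp}

Inequalities between vectors or matrices, including strict ones, are meant in every entry. An \emph{interval matrix} is a set $\bint{A} = \{A : \lb{A} \le A \le \ub{A}\}$, where $\lb{A} \le \ub{A}$ are real matrices. Interval vectors are defined in the same way and are also printed in bold.

An \emph{interval linear program} (ILP) asks to minimize $\bint{c}^T x$ subject to finitely many linear equations and non-strict inequalities with interval coefficients. Each variable is either free or non-negative. Choosing a value for every occurrence of a coefficient, independently of all the others, gives a linear program called a \emph{scenario}. The ILP has a \emph{fixed matrix} if only its objective and right-hand sides are uncertain. The three usual types are
\begin{align}
&\text{minimize } \bint{c}^T x \text{ subject to } \bint{A}x = \bint{b},\ x \ge 0, \tag{I}\label{eq:I}\\
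&\text{minimize } \bint{c}^T x \text{ subject to } \bint{A}x \le \bint{b}, \tag{II}\label{eq:II}\\
&\text{minimize } \bint{c}^T x \text{ subject to } \bint{A}x \le \bint{b},\ x \ge 0, \tag{III}\label{eq:III}
\end{align}
but we allow any mixture of constraints and variables.

A vector is \emph{feasible} or \emph{optimal} for an ILP if it is so for at least one scenario. The optimal vectors form the \emph{optimal set}. The \emph{optimal value} of a scenario is the infimum of its objective over its feasible set, with $\inf\emptyset = \infty$. The infimum and the supremum of these values over all scenarios are the \emph{best optimal value} $\lb{f}$ and the \emph{worst optimal value} $\ub{f}$.

\section{The Standard Transformations}\label{sec:transf}

Every conversion among the types \eqref{eq:I}--\eqref{eq:III} is composed of the following operations.

\paragraph{Operations without duplication.} We may add slack variables, regard sign constraints as rows of the matrix, or pass between minimization and maximization. The old and the new scenarios then correspond one to one and are equivalent, so there is nothing to prove.

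\paragraph{Splitting equations.} A block of equations $\bint{A}x = \bint{b}$ is replaced by $\bint{A}x \le \bint{b}$, $\bint{A}x \ge \bint{b}$. This turns type~\eqref{eq:I} into type~\eqref{eq:III}. In a new scenario the block reads $A_1x \le b_1$, $A_2x \ge b_2$, with arbitrary $A_1, A_2 \in \bint{A}$ and $b_1, b_2 \in \bint{b}$.

\paragraph{Splitting free variables.} A free variable $t$ is replaced by $u - v$ with $u, v \ge 0$, so that each term $\bint{a}t$ becomes $\bint{a}u - \bint{a}v$. Splitting all the variables in turn converts type~\eqref{eq:II} into type~\eqref{eq:III}, with the scenarios
\begin{equation}\label{eq:allsplit}
\text{minimize } c_1^T x^+ - c_2^T x^- \text{ subject to } A_1x^+ - A_2x^- \le b,\ \ x^+, x^- \ge 0,
\end{equation}
where $c_1, c_2 \in \bint{c}$, $A_1, A_2 \in \bint{A}$ and $b \in \bint{b}$. We say that a solution of the new program \emph{represents} the vector obtained by replacing each pair $(u,v)$ by $u - v$.

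\section{Preserving the Optimal Solution Set}\label{sec:optsol}

\subsection{General Case}

With an interval matrix, both kinds of splitting can create optimal solutions. For equations this is shown in \cite[Example~1]{GHR}. For variables, one constraint is enough.

\begin{example}
The program that minimizes $0$ subject to $[1,2]t = 0$ has the optimal set $\{0\}$. After splitting $t$, the scenario $u - 2v = 0$ has the optimal solution $(2,1)$, which represents $t = 1$.
\end{example}

What does hold in general is that two copies of a column can be merged while a strict system stays unsolvable.

\begin{lemma}\label{lem:merge}
Let $P \subseteq \R \times \R^n$ be convex, let $G \in \R^{k \times n}$ and let $h, p, q \in \R^k$. For $a \in \R^k$, denote by $S(a)$ the system
\[
ta + Gz < h, \qquad (t,z) \in P.
\]
If $S(p)$ has no solution with $t \ge 0$ and $S(q)$ has no solution with $t \le 0$, then $S(a)$ is unsolvable for some $a$ on the segment joining $p$ and $q$.
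\end{lemma}

\begin{proof}
Let $U$ and $V$ be the sets of all $a$ for which $S(a)$ has a solution with $t \ge 0$ and with $t \le 0$, respectively. They are open, because the inequalities are strict. They are disjoint: for $a \in U \cap V$, the convex solution set of $S(a)$ would contain a point with $t = 0$, and this point would also solve $S(p)$. The segment lies neither in $U$ nor in $V$, since $p \notin U$ and $q \notin V$. Being connected, it has a point outside $U \cup V$.
\end{proof}

\subsection{Special Case: Fixed Matrix}

We now prove the main theorem in its two parts. For equations we keep the argument of \cite{GHR}, which we include for completeness.

\begin{theorem}[{\cite[Theorem~2]{GHR}}]\label{thm:eq}
Splitting equations in an ILP with a fixed matrix preserves the optimal set.
\end{theorem}

\begin{proof}
The old scenarios are the new ones with $b_1 = b_2$. Conversely, let $x^*$ be optimal for a new scenario with the constraints $b_2 \le Ax \le b_1$. Then $b = Ax^*$ lies in $\bint{b}$. Replacing these constraints by $Ax = b$ gives an old scenario with the same objective, in which $x^*$ is still feasible and no feasible point has been added. So $x^*$ is optimal for it.
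\end{proof}

For free variables we need Lemma~\ref{lem:merge} only with $k = 1$. Applied to a program of type~\eqref{eq:II}, the next theorem says that its optimal solutions are exactly the differences $x^+ - x^-$ of the optimal solutions of~\eqref{eq:allsplit}.

\begin{theorem}[{\cite[Theorem~3]{GHR}}]\label{thm:var}
Split any set of free variables in an ILP with a fixed matrix. Then:
\begin{enumerate}
\item Every optimal solution of the old program is represented by an optimal solution of the new program.
\item Every optimal solution of the new program represents an optimal solution of the old program.
\end{enumerate}
In both parts, the second scenario can be chosen to have the same optimal value as the first.
\end{theorem}

\begin{proof}
Each split gives another ILP with a fixed matrix, so it suffices to split one variable $t$. Let $z$ collect the other variables. A choice of all coefficients except the cost of $t$ determines a convex feasible set $P$ and a cost vector $d$ for $z$. The old and the new scenarios are then
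\begin{align}
&\text{minimize } \gamma t + d^T z &&\text{subject to } (t,z) \in P, \label{eq:old}\\
&\text{minimize } \alpha u - \beta v + d^T z &&\text{subject to } (u - v, z) \in P,\ \ u, v \ge 0, \label{eq:new}
\end{align}
where $\alpha, \beta, \gamma$ range over the cost interval of $t$. Part~1 follows by taking $\alpha = \beta = \gamma$, $u = \max(t,0)$ and $v = \max(-t,0)$.

For part~2, let $(u^*, v^*, z^*)$ be optimal in~\eqref{eq:new}, with value $f$. Since $(u^* + 1, v^* + 1, z^*)$ is feasible, we have $\beta \le \alpha$. The system
\[
\gamma t + d^T z < f, \qquad (t,z) \in P
\]
has no solution with $t \ge 0$ for $\gamma = \alpha$, and none with $t \le 0$ for $\gamma = \beta$. Otherwise $(t,0,z)$ or $(0,-t,z)$ would have value below $f$ in~\eqref{eq:new}. By Lemma~\ref{lem:merge}, the system is unsolvable for some $\gamma \in [\beta, \alpha]$. Hence all $(t,z) \in P$ satisfy
\begin{equation}\label{eq:chain}
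\gamma t + d^T z \;\ge\; f \;=\; \alpha u^* - \beta v^* + d^T z^* \;\ge\; \gamma(u^* - v^*) + d^T z^*,
\end{equation}
where the last step uses $u^*, v^* \ge 0$. Thus the point $(u^* - v^*, z^*) \in P$ is optimal in~\eqref{eq:old}, with value $f$.
\end{proof}

This completes the proof of the main theorem. Note that $P$ only had to be convex, so Theorem~\ref{thm:var} remains valid under additional fixed convex constraints, with no closedness assumption or constraint qualification. The following two remarks compare the argument with the original one.

\begin{remark}
The appeal to strong duality in \cite{GHR} is a substantial step, because Theorem~\ref{thm:var} itself contains a form of the Farkas lemma. Consider minimizing $\bint{c}^T x$ subject to $Ax = 0$, where the origin is optimal for $c$ if and only if $c = A^T y$ for some $y$. Part~2 at the origin shows that $\lb{c} \le A^T y \le \ub{c}$ is solvable whenever $\ub{c}^T x^+ \ge \lb{c}^T x^-$ holds for all $x^+, x^- \ge 0$ with $Ax^+ = Ax^-$. The proof above establishes this alternative along the way.
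\end{remark}

\begin{remark}
Even if strong duality is granted, the last estimate in~\eqref{eq:chain} makes complementary slackness and the case analysis unnecessary. Let $(x^+, x^-)$ be optimal in~\eqref{eq:allsplit} with $A_1 = A_2 = A$. As in \cite{GHR}, take an optimal dual solution $y \le 0$ and put $c = A^T y$, so that $c_2 \le c \le c_1$. Then $Ax \le b$ implies
\[
c^T x \ge b^T y = c_1^T x^+ - c_2^T x^- \ge c^T(x^+ - x^-).
\]
\end{remark}

\section{Preserving the Optimal Values}\label{sec:optval}

The remaining invariance theorems of \cite{GHR} can also be proved without a dual program. We use two standard facts, neither of which was needed in Section~\ref{sec:optsol}. First, the set of non-negative linear combinations of finitely many vectors in $\R^k$ is closed (see \cite{Kager} for a short proof). Second, a linear program with a finite optimal value has an optimal solution.

\subsection{General Case}

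Here the matrix may contain intervals. The result for equations rests on Li's observation \cite{Li:2015} that splitting them preserves the feasible solutions, which we reprove.

\begin{theorem}[{\cite[Theorem~5]{GHR}}]\label{thm:best}
Splitting equations in an arbitrary ILP preserves $\lb{f}$.
\end{theorem}

\begin{proof}
If $a_1^T x \le b_1$ and $a_2^T x \ge b_2$, then $a^T x = b$ for some convex combination $(a,b)$ of $(a_1,b_1)$ and $(a_2,b_2)$. Applying this to each split row shows that no feasible solution is added, and clearly none is lost. The claim follows, since $\lb{f}$ is the infimum of $c^T x$ over all $c \in \bint{c}$ and all feasible $x$.
\end{proof}

In \cite{GHR}, the counterpart for variables is assembled from four earlier results: a finiteness criterion and a dual formula for $\ub{f}$ \cite{Hladik:2009}, a theorem on strong feasibility \cite{Hladik:2017}, and Li's theorem. We obtain it from Lemma~\ref{lem:merge}.

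\begin{theorem}[{\cite[Theorem~7]{GHR}}]\label{thm:worst}
Splitting free variables in an arbitrary ILP preserves $\ub{f}$.
\end{theorem}

\begin{proof}
It suffices to split one variable $t$. Let $\ub{f}_{\mathrm{new}}$ be the new worst value. Giving the two copies of each coefficient the same value shows that $\ub{f} \le \ub{f}_{\mathrm{new}}$. It remains to prove that $\ub{f} \ge r$ for every real $r < \ub{f}_{\mathrm{new}}$.

Take a new scenario whose optimal value, possibly infinite, exceeds $r$. Write all its constraints other than $u, v \ge 0$ as rows of a system of inequalities, using two opposite rows for each equation. Add a row saying that the objective is at most $r$. The result is an unsolvable system
\[
up - vq + Gz \le h, \qquad u, v \ge 0.
\]
The right-hand sides for which this system is solvable are the non-negative combinations of $p$, $-q$, the columns of $G$ and $-G$, and the unit vectors. They form a closed set, so the system is also unsolvable for some $h' > h$.

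Lemma~\ref{lem:merge}, with $P$ the whole space, now gives $a = (1-\lambda)p + \lambda q$ with $\lambda \in [0,1]$ such that $ta + Gz < h'$ is unsolvable. Hence $ta + Gz \le h$ is unsolvable as well. Form an old scenario by combining the two copies of each coefficient of $t$, including its cost, with the weights $1-\lambda$ and $\lambda$, and keeping all other data. Its feasible points with objective value at most $r$ are exactly the solutions of $ta + Gz \le h$. There are none, so $\ub{f} \ge r$.
\end{proof}

\subsection{Special Case: Fixed Matrix}

The opposite bounds in Theorems~\ref{thm:best} and~\ref{thm:worst} may change even for a fixed matrix, because infeasible or unbounded scenarios can appear \cite[Example~3]{GHR}. For the finite values, the work has already been done.

\begin{theorem}[{\cite[Theorems~8 and~9]{GHR}}]
Splitting equations or free variables in an ILP with a fixed matrix preserves the set of finite optimal values.
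\end{theorem}

\begin{proof}
Every finite optimal value is attained. The proofs of Theorems~\ref{thm:eq} and~\ref{thm:var} transfer an optimal solution in either direction without changing its objective value.
\end{proof}

\section{Conclusion}\label{sec:concl}

We gave an elementary proof that the standard transformations preserve the optimal set of an interval linear program with a fixed matrix. When a free variable is split, one copy of its cost rules out better points with $t \ge 0$, and the other rules out those with $t \le 0$. By connectedness, some cost between the two rules out both.

The same proof preserves the finite optimal values and allows arbitrary convex constraints. Applied to a whole column instead of a single cost, the lemma also explains why the worst optimal value is preserved for an interval matrix.

\end{document}
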